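\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title[The least variance of the affine ensemble]{The least variance of the affine ensemble: an isoperimetric inequality for all wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from below the number variance of the affine ensemble, uniformly over all admissible Hardy wavelets $\psi$ and all Borel sets of finite hyperbolic area. If the set contains $N$ points on average, the variance is at least $(N/\pi+\gamma_\psi^2N^2/400)^{1/2}-7$, where $\gamma_\psi\in(0,1)$ is the Gini coefficient of the frequency distribution $|\widehat\psi(\xi)|^2d\xi/\xi$. For all values of $N$ and $\gamma_\psi$, a weighted Bergman ensemble on a disc has variance at most $(N/\pi+\gamma_\psi^2N^2)^{1/2}$. Hence the infimum of the variance over all wavelets and sets with mean $N$ is $\sqrt{N/\pi}$, with an error of at most $7$. As $N\to\infty$, this value can be reached up to a bounded error exactly when $\gamma_\psi=O(N^{-3/4})$.
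\end{abstract}

\maketitle

\section{Introduction}

In a determinantal point process (DPP) with a Hermitian kernel, the variance of the number of points in a set never exceeds the mean. How much smaller it can be depends on the geometry. For the planar Ginibre ensemble, a disc containing $N$ points on average has variance asymptotic to $\sqrt{N/\pi}$ \cite{Shirai}, and well localized Weyl--Heisenberg ensembles obey an upper bound of the same order \cite{APRT}. For the Bergman and Landau level processes in the hyperbolic plane, the variance in a large disc has order $N$ \cite{PV,DL}.

Abreu, Balazs and Jak\v{s}i\'c \cite{ABJ} attached a DPP $\X_\psi$ in the upper half-plane $\Cp$, the \emph{affine ensemble}, to every admissible wavelet $\psi$ in the Hardy space. Their Theorem 2 bounds the variance of $\X_\psi(\Omega)$ from below by a multiple of the hyperbolic area of $\Omega$. It assumes a pointwise lower bound on the kernel, and the multiple is not specified. In this paper we find, up to an additive constant, the best lower bound in terms of the mean that holds for all wavelets and all sets at once.

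The wavelet enters our estimates through one number. Let $Y,Y'$ be independent random variables on $(0,\infty)$ with density proportional to $|\widehat\psi(\xi)|^2/\xi$, and let
\begin{equation}\label{gini}
\gamma_\psi=\frac{\E|Y-Y'|}{2\,\E Y}\in(0,1)
\end{equation}
be their Gini coefficient. A short computation (Proposition \ref{linear}) shows that $\gamma_\psi$ is the infimum over $\Omega$ of the ratio of variance to mean. It can be arbitrarily small, so no linear bound is uniform in $\psi$. Our main result (Theorem \ref{main}) is that, for every admissible $\psi$ and every Borel set $\Omega$ with $N=\E\X_\psi(\Omega)<\infty$,
\begin{equation}\label{intro1}
\V[\X_\psi(\Omega)]\ \geq\ \sqrt{\frac N\pi+\frac{\gamma_\psi^2N^2}{400}}-7 .
\end{equation}
No smoothness, decay or symmetry is required of $\psi$, and no regularity of $\Omega$. Conversely (Theorem \ref{upper}), for any prescribed $N>0$ and $\gamma_\psi\in(0,1)$, there are a Cauchy wavelet and a disc with
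\begin{equation}\label{intro2}
\V[\X_\psi(\Omega)]\ \leq\ \sqrt{\frac N\pi+\gamma_\psi^2N^2}.
\end{equation}
These bounds have the form of the hyperbolic isoperimetric inequality $L\geq\sqrt{4\pi A+A^2}$. The first term is sharp: no affine ensemble goes below the Ginibre value $\sqrt{N/\pi}$ by more than $7$, on any set. The second term is the price of curvature, and it is sharp up to the factor $400$. We have not tried to optimize the numbers $400$ and $7$.

Earlier results concern a fixed process. Demni and Lazag \cite{DL} computed the asymptotic variance in discs for the hyperbolic Landau levels. Lazag \cite{Lazag} gave a lower bound of volume order in balls for isometry invariant projection DPPs on Gromov hyperbolic spaces, with a constant depending on the kernel. Bj\"orklund and Byl\'ehn \cite{BB} obtained volume order along a sequence of radii for isometry invariant random measures on real hyperbolic spaces. The closest result to ours is due to Nicola and Riccardi \cite{NR}. For the Gaussian window, or for a fixed Cauchy wavelet, they show that discs maximize the Hilbert--Schmidt norm of the localization operator among sets of given area. This is the same as minimizing the variance.

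The hyperbolic rearrangement inequality used in \cite{NR} needs a kernel which is a decreasing function of the distance. The kernel of a general wavelet is not even radial, and we can only symmetrize it along horizontal lines. Our replacement for the missing symmetrization is Proposition \ref{petty}. It bounds the measure of the set of elements of the $ax+b$ group that move a horizontally symmetrized set by a small amount. It is an analogue of Petty's projection inequality \cite{Petty} for finite displacements, with the Euclidean leading constant and a gain that comes from the modular function. Nonlocal Euclidean forms of Petty's inequality are in \cite{HL}. The use of quantiles in the proof goes back to transport proofs of the Brunn--Minkowski inequality \cite{Knothe}. We combine this estimate with an $L^p$ bound for the kernel, obtained by Lieb's method for the ambiguity function \cite{Lieb}. The passage from $L^p$ bounds to Gaussian weights by H\"older's inequality appears in Jung's work \cite{Jung}.

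Section 2 fixes the notation and lists the classical inequalities we need. Section 3 contains the proof of \eqref{intro1}. In Section 4 we turn to the Bergman processes, prove \eqref{intro2} and draw the consequences. Two computations are postponed to the Appendix.

\section{Background}

\subsection{The continuous analytic wavelet transform}

We use the unitary Fourier transform $\widehat\psi(\xi)=(2\pi)^{-1/2}\int\psi(t)e^{-it\xi}dt$, which identifies the Hardy space $H^2(\Cp)$ with $L^2(0,\infty)$. A point $z=x+is\in\Cp$ acts by $\pi(z)\psi(t)=s^{-1/2}\psi((t-x)/s)$. The left Haar measure of the $ax+b$ group is the hyperbolic area $d\mu^+=s^{-2}dx\,ds$. We write $|\Omega|_h=\mu^+(\Omega)$, and $|\cdot|$ for Lebesgue measure.

A function $\psi\in H^2(\Cp)$, always normalized by $\|\psi\|_2=1$, is \emph{admissible} if
\[
C_\psi=2\pi\int_0^\infty|\widehat\psi(\xi)|^2\,\frac{d\xi}{\xi}<\infty .
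\]
The transform $W_\psi F(z)=\langle F,\pi(z)\psi\rangle$ then satisfies
\begin{equation}\label{orth}
\int_{\Cp}|W_\psi F|^2d\mu^+=C_\psi\|F\|_2^2,\qquad F\in H^2(\Cp).
\end{equation}
The orthogonal projection of $L^2(\Cp,\mu^+)$ onto its range has kernel
\[
k_\psi(z,w)=C_\psi^{-1}\langle\pi(w)\psi,\pi(z)\psi\rangle .
\]

It is convenient to write the kernel in symmetric coordinates. Put $\phi(\xi)=(2\pi/C_\psi)^{1/2}\widehat\psi(2\pi\xi/C_\psi)$, so that
\begin{equation}\label{phi}
\int_0^\infty|\phi(\xi)|^2d\xi=\int_0^\infty|\phi(\xi)|^2\frac{d\xi}\xi=1,
\end{equation}
and define
\begin{equation}\label{u}
u(y,\tau)=\Big|\int_0^\infty\phi(e^{\tau/2}\xi)\overline{\phi(e^{-\tau/2}\xi)}\,e^{-2\pi iy\xi}d\xi\Big|^2,\qquad(y,\tau)\in\R^2 .
\end{equation}
If $z=x+ie^t$ and $w=x'+ie^{t+\tau}$, Plancherel's theorem gives
\begin{equation}\label{coords}
|\langle\pi(w)\psi,\pi(z)\psi\rangle|^2=u(y,\tau),\qquad y=\frac{x'-x}{C_\psi e^{t+\tau/2}} .
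\end{equation}
For fixed $z$ we have $C_\psi^{-1}d\mu^+(w)=e^{-\tau/2}dy\,d\tau$. Since $u(-y,-\tau)=u(y,\tau)$, formula \eqref{orth} with $F=\pi(z)\psi$ becomes
\begin{equation}\label{mass}
\int u\,d\nu=1,\qquad\text{where}\quad d\nu=\cosh(\tau/2)\,dy\,d\tau .
\end{equation}

Write $\chi=\tanh(|\tau|/2)$. Plancherel's theorem in $y$ and the substitution $\xi_1=e^{\tau/2}\xi$, $\xi_2=e^{-\tau/2}\xi$ give
\begin{equation}\label{gini2}
\int\chi u\,d\nu=\frac12\iint|\xi_1-\xi_2|\,\frac{|\phi(\xi_1)|^2}{\xi_1}\,\frac{|\phi(\xi_2)|^2}{\xi_2}\,d\xi_1d\xi_2=\gamma_\psi .
\end{equation}
The last equality uses \eqref{phi} and the scale invariance of \eqref{gini}.

\subsection{Classical inequalities}

We shall use the following results.

\emph{Riesz's inequality on the line} \cite[Chapter 3]{LL}. Let $A,A'\subset\R$ have finite measure, and let $k\geq0$ be continuous and vanish at infinity. Then $\int_A\int_{A'}k(v'-v)\,dv'dv$ does not decrease when $A,A'$ are replaced by centered intervals of the same lengths and $k$ by its symmetric decreasing rearrangement.

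\emph{The Blaschke--Santal\'o inequality} \cite{Schneider}. An origin symmetric convex body $K\subset\R^2$ and its polar $K^\circ$ satisfy $|K||K^\circ|\leq\pi^2$.

\emph{The Raikov--Kneser inequality} \cite{Kneser}. Nonempty compact subsets of the circle $\R/L\mathbb Z$ satisfy $|A+A'|\geq\min(|A|+|A'|,L)$.

\emph{The sharp Hausdorff--Young and Young inequalities} \cite{Beckner}. Let $r'$ be the exponent conjugate to $r$, and $A_r=(r^{1/r}/r'^{\,1/r'})^{1/2}$. For $1<r\leq2$, the Fourier transform with kernel $e^{-2\pi iy\xi}$ maps $L^r(\R)$ to $L^{r'}(\R)$ with norm $A_r$. If $k,n\in(1,\infty)$ and $2/k=1+1/n$, then $\|F*G\|_n\leq A_k^2A_{n'}\|F\|_k\|G\|_k$.

\section{The variance of the affine ensemble}

\subsection{The affine ensemble}

We refer to \cite[Chapter 4]{HKPV} for the general theory of DPPs.

\begin{definition}
The affine ensemble $\X_\psi$ is the DPP on $\Cp$ with correlation kernel $k_\psi$ with respect to $\mu^+$.
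\end{definition}

In \cite{ABJ} the kernel is rescaled to equal $1$ on the diagonal. The rescaled kernel is a projection with respect to $\mu^+/C_\psi$, and with this reference measure it defines the same process. Nothing changes if one insists on $C_\psi=1$; see Remark \ref{intensity}.

Fix a Borel set $\Omega$ with $0<|\Omega|_h<\infty$. The mean and the variance of the number of points in $\Omega$ are
\begin{equation}\label{var}
N=\frac{|\Omega|_h}{C_\psi},\qquad
\V[\X_\psi(\Omega)]=N-\iint_{\Omega\times\Omega}|k_\psi|^2d\mu^+d\mu^+ .
\end{equation}
The \emph{profile} of $\Omega$ is the probability density on $\R$ given by
\[
f(t)=\frac{e^{-t}\,|\{x:\ x+ie^t\in\Omega\}|}{|\Omega|_h}.
\]
We change it on a null set to make it finite everywhere. For $\tau\in\R$ write
\[
a=a_\tau(t)=e^{-\tau/2}f(t),\qquad b=b_\tau(t)=e^{\tau/2}f(t+\tau),
\]
and define
\begin{equation}\label{Delta}
\Delta(y,\tau)=\int_\R\max\Big\{\frac{|a-b|}2,\ \min\Big(|y|,\frac{a+b}2\Big)\Big\}dt,
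\qquad J=\frac{\Delta}{\cosh(\tau/2)} .
\end{equation}
The integrand is half the measure of the symmetric difference of two intervals of lengths $a$ and $b$ whose centers are at distance $|y|$. The function $\Delta$ is continuous, because translations are continuous in $L^1$. It vanishes at the origin, is even in each variable, and is nondecreasing in $|y|$. Moreover,
\begin{equation}\label{sinh}
\Delta(y,\tau)\geq\tfrac12\|a-b\|_1\geq\sinh(|\tau|/2),\qquad\text{so that}\quad J\geq\chi .
\end{equation}

Let $u^\sharp(\cdot,\tau)$ be the symmetric decreasing rearrangement of $u(\cdot,\tau)$. The integrals \eqref{mass} and \eqref{gini2}, and all the integrals $\int u^pd\nu$, are unchanged when $u$ is replaced by $u^\sharp$.

\begin{lemma}\label{steiner}
We have
\[
\V[\X_\psi(\Omega)]\geq N\int J(y/N,\tau)\,u^\sharp(y,\tau)\,d\nu .
\]
\end{lemma}

\begin{proof}
In \eqref{var} write $z=x+ie^t$ and $w=x'+ie^{t+\tau}$, and divide $x$ and $x'$ by $C_\psi e^{t+\tau/2}$. By \eqref{coords}, the double integral equals
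\[
\iint\Big[\int_A\int_{A'}u(v'-v,\tau)\,dv'dv\Big]dt\,d\tau ,
\]
where $A$ and $A'$ are the rescaled sections of $\Omega$ at heights $e^t$ and $e^{t+\tau}$. Their measures are $Na_\tau(t)$ and $Nb_\tau(t)$. By Riesz's inequality the bracket is at most
\[
N\int u^\sharp(y,\tau)\Big[\frac{a+b}2-\max\Big\{\frac{|a-b|}2,\min\Big(\frac{|y|}N,\frac{a+b}2\Big)\Big\}\Big]dy .
\]
Integrate in $t$ and $\tau$, using $\int\frac12(a+b)\,dt=\cosh(\tau/2)$ and \eqref{mass}.
\end{proof}

This already gives the best constant in the lower bound of \cite[Theorem 2]{ABJ}, with no hypothesis on the kernel.

\begin{proposition}\label{linear}
For every admissible $\psi$, the infimum of $\V[\X_\psi(\Omega)]/\E\X_\psi(\Omega)$ over Borel sets with $0<|\Omega|_h<\infty$ equals $\gamma_\psi$.
\end{proposition}

\begin{proof}
The lower bound follows from Lemma \ref{steiner}, \eqref{sinh} and \eqref{gini2}. For the converse take $\Omega=(0,L)\times(1,\infty)$, and choose $z=x+ie^t$ in $\Omega$ according to the normalized area. Then $x$ is uniform on $(0,L)$ and $t$ is an independent standard exponential variable. For fixed $(y,\tau)$, the point $w$ in \eqref{coords} lies in $\Omega$ with probability tending to $\min(1,e^\tau)$ as $L\to\infty$. By \eqref{var} and dominated convergence,
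\[
1-\frac{\V[\X_\psi(\Omega)]}N\longrightarrow\iint u\,e^{-|\tau|/2}dy\,d\tau=\int(1-\chi)u\,d\nu=1-\gamma_\psi .\qedhere
\]
\end{proof}

\subsection{A projection inequality for the $ax+b$ group}

From now on $c=1/400$. The next result does not involve the wavelet.

\begin{proposition}\label{petty}
Let $f$ be any probability density on $\R$, let $\Delta$ be given by \eqref{Delta}, and let $0<\delta<1/15$. Put $P=\{\Delta\leq\delta\}$, and let $T$ be the maximum of $|\tau|$ on $P$. Then
\begin{equation}\label{pettyineq}
|P|\leq\frac{\pi^2}4\cdot\frac{\delta^2-c\,T^2/4}{1-14\delta}.
\end{equation}
\end{proposition}

\begin{proof}
The vertical sections of $P$ need not be intervals. We show that their measures satisfy a family of linear inequalities, and then apply the Blaschke--Santal\'o inequality.

\emph{Step 1: the sections of $P$.}
For $y\geq0$ let $m(y)=\int\min(f,y)\,dt=\Delta(y,0)$. This function is continuous and concave, and it increases from $0$ to $1$. Let $y_0$ be the solution of $m(y_0)=\delta$. The integrand in \eqref{Delta} equals $\min(y,\frac{a+b}2)+(\frac{|a-b|}2-y)_+$. Also, $\frac{a+b}2$ is $\cosh(\tau/2)$ times a convex combination of $f(t)$ and $f(t+\tau)$, with weights independent of $t$. The concavity of $\min(y,\cdot)$ therefore gives
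\begin{equation}\label{budget}
\Delta(y,\tau)\geq m(y)+\int\Big(\frac{|a-b|}2-y\Big)_+dt .
\end{equation}
By \eqref{budget} and \eqref{sinh}, $P$ is compact, $|y|\leq y_0$ on $P$, and $T\leq2\delta$. For $0\leq y\leq y_0$ put
\[
S_y=\{\sigma\geq0:\ \Delta(y,\sigma)\leq\delta\},\qquad\ell(y)=|S_y|,\qquad\ell_0=\ell(0).
\]
The sets $S_y$ are compact, contain $0$, and shrink as $y$ grows. We have $\max S_0=T$, $\ell_0>0$ and $|P|=4\int_0^{y_0}\ell(y)\,dy$. Call $y$ \emph{good} if $\ell(y)\geq\ell_0(1-y/y_0)$. Both $0$ and $y_0$ are good.

\emph{Step 2: a common minorant.}
We construct a function $g$ with $0\leq g\leq f$ such that
\begin{equation}\label{gmass}
\varepsilon:=1-\int g\,dt\leq6\delta
\end{equation}
and, for all $t$ and all good $y$,
\begin{equation}\label{minorant}
\int_{S_y}f(t+\sigma)\,d\sigma\geq\ell(y)g(t).
\end{equation}
For $\sigma\in S_0$ let $y(\sigma)=\max\{y:\sigma\in S_y\}$, an upper semicontinuous function, and let
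\[
\zeta_\sigma(t)=\Big(\frac{|a_\sigma(t)-b_\sigma(t)|}2-y(\sigma)\Big)_+,\qquad
Z(t)=\int_{S_0}\frac{\zeta_\sigma(t)}{\ell_0(1-y(\sigma)/y_0)}\,d\sigma .
\]
Here $0/0=0$, and $x/0=\infty$ for $x>0$. By \eqref{budget} and the concavity of $m$,
\[
\int\zeta_\sigma\,dt\leq\delta-m(y(\sigma))\leq\delta\,(1-y(\sigma)/y_0).
\]
Hence $\int Z\,dt\leq\delta$. Define
\[
g=e^{-\delta}\big(e^{-\delta}f-2y_0-2Z\big)_+ .
\]
Since $m(2y_0)\leq2\delta$, we have $\int g\geq e^{-\delta}(e^{-\delta}-2\delta-2\delta)\geq1-6\delta$. This is \eqref{gmass}.

To check \eqref{minorant} we may assume $g(t)>0$, and then $Z(t)<\infty$. If $y$ is good and $\sigma\in S_y$, then $y\leq y(\sigma)$, so $\ell(y)\geq\ell_0(1-y(\sigma)/y_0)$. It follows that $\int_{S_y}\zeta_\sigma(t)\,d\sigma\leq\ell(y)Z(t)$. Since $\sigma\leq2\delta$, we also have
\[
f(t+\sigma)\geq e^{-\delta}b_\sigma(t)\geq e^{-\delta}\big(e^{-\delta}f(t)-2y_0-2\zeta_\sigma(t)\big).
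\]
Integration over $S_y$ gives \eqref{minorant}.

\emph{Step 3: linear inequalities.}
Let $Q(t)=\int_{-\infty}^tf$. Its quantile function $\mathsf t(v)=\inf\{t:Q(t)\geq v\}$ satisfies $Q(\mathsf t(v))=v$ and carries Lebesgue measure on $(0,1)$ to $f\,dt$. Put
\[
\kappa=\frac{\ell_0}{2\delta}\in(0,1],\qquad\eta=\frac\kappa4 .
\]
For $0<q<1/2$ let
\[
q_1=(1+\eta)q,\qquad q_2=1-(1-\eta)q,\qquad t_j=\mathsf t(q_j).
\]
The two quantiles approach each other at different speeds, and this is what detects the modular function. Define
\[
H(q)=|\{g>0\}\cap(t_1,t_2)|,\qquad B(q)=\frac{g(t_1)+g(t_2)}2+\eta q .
\]
We claim that
\begin{equation}\label{dual}
yH(q)+\ell(y)B(q)\leq\delta\qquad(0\leq y\leq y_0,\ 0<q<1/2).
\end{equation}

Suppose first that $y$ is good, and take $\tau=\max S_y\geq\ell(y)$. Bound the integrand of $\Delta(y,\tau)$ from below by $(b-a)/2$ for $t<t_1$, and by $(a-b)/2$ for $t>t_2$. At the points of $(t_1,t_2)$ where $g>0$ we have $a\geq e^{-\delta}f>2y_0$, so there the integrand is at least $y$. Thus
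\begin{align*}
\delta&\geq yH(q)+\frac12\int_{-\infty}^{t_1}(b-a)\,dt+\frac12\int_{t_2}^\infty(a-b)\,dt\\
&=yH(q)+\frac{e^{\tau/2}}2\sum_{j=1}^2\big(Q(t_j+\tau)-Q(t_j)\big)+(q_1+q_2-1)\sinh\frac\tau2 .
\end{align*}
Since $S_y\subset[0,\tau]$, \eqref{minorant} gives $Q(t_j+\tau)-Q(t_j)\geq\ell(y)g(t_j)$. The last term is $2\eta q\sinh(\tau/2)\geq\eta q\,\ell(y)$. This proves \eqref{dual} for good $y$. In particular,
\begin{equation}\label{ends}
y_0H(q)\leq\delta,\qquad\ell_0B(q)\leq\delta .
\end{equation}
If $y$ is not good, \eqref{ends} bounds the left side of \eqref{dual} by $(y/y_0)\delta+(1-y/y_0)\delta=\delta$. The claim follows.

\emph{Step 4: polarity.}
Let $K$ be the closed convex hull of $\{(y,l):|y|\leq y_0,\ |l|\leq\ell(|y|)\}$. It is a convex body, symmetric in both axes, and $|K|\geq|P|$. By \eqref{dual}, $\delta K^\circ$ contains all the points $(H(q),B(q))$, and so it contains the vertical segments joining them to the horizontal axis. The set $\{g>0\}\subset\{f>y_0\}$ has finite measure, and
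\begin{equation}\label{H}
H(q)=\int_{q_1}^{q_2}\frac{1_{\{g>0\}}}f(\mathsf t(v))\,dv .
\end{equation}
So $H$ is nonincreasing and absolutely continuous on $[0,1/2]$, with $H(1/2)=0$. The part of $\delta K^\circ$ in the first quadrant therefore has area at least
\[
\mathcal A=\int_0^{1/2}B(q)\,(-H'(q))\,dq .
\]
The Blaschke--Santal\'o inequality gives
\begin{equation}\label{santalo}
|P|\,\mathcal A\leq\frac{\pi^2}4\,\delta^2 .
\end{equation}

We now estimate $\mathcal A$. For almost every $q$ put $\theta_j=g(t_j)/f(t_j)\in[0,1]$. The quantiles $q_1$ and $q_2$ together sweep out $(0,1)$ once, so
\begin{equation}\label{sweep}
\int_0^{1/2}\big[(1+\eta)(1-\theta_1)+(1-\eta)(1-\theta_2)\big]dq=\varepsilon .
\end{equation}
Differentiating \eqref{H} and using the arithmetic--geometric mean inequality on the two cross terms, we get
\[
\frac{g(t_1)+g(t_2)}2\,(-H')\geq\frac{(1+\eta)\theta_1+(1-\eta)\theta_2}2+\sqrt{1-\eta^2}\,\sqrt{\theta_1\theta_2}.
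\]
We have $\sqrt{\theta_1\theta_2}\geq1-(1-\theta_1)-(1-\theta_2)$ and $\eta\leq1/4$. By \eqref{sweep}, the integral of the right side is at least
\[
\frac{1-\varepsilon}2+\frac{\sqrt{1-\eta^2}}2-\frac43\varepsilon\ \geq\ 1-\frac{\eta^2}3-\frac{11}6\varepsilon .
\]
It remains to treat the term $\eta q$ of $B$. By \eqref{ends}, $g(\mathsf t(v))\leq1/\kappa$ for almost every $v$. Hence \eqref{H} gives
\[
H(q)\geq\kappa\int_{q_1}^{q_2}\frac gf(\mathsf t(v))\,dv\geq\kappa(1-2q-\varepsilon),
\]
and so
\[
\int_0^{1/2}\eta q\,(-H')\,dq=\eta\int_0^{1/2}H\,dq\geq\eta\kappa\Big(\frac14-\frac\varepsilon2\Big)\geq\eta^2-\frac\varepsilon8 .
\]
Adding the two estimates and using \eqref{gmass}, we obtain
\begin{equation}\label{area}
\mathcal A\geq1+\frac23\eta^2-2\varepsilon\geq1+\frac{\kappa^2}{24}-12\delta .
\end{equation}

Suppose that $\ell_0\geq T/4$, and put $h=T/(2\delta)\leq1$. Then $\kappa\geq h/4$, and \eqref{area} gives
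\[
\mathcal A\geq(1-14\delta)\Big(1+\frac{h^2}{384}\Big)\geq\frac{1-14\delta}{1-ch^2}.
\]
Together with \eqref{santalo}, this proves \eqref{pettyineq} in this case.

\emph{Step 5: the sparse case $\ell_0<T/4$.}
The function
\[
n(\sigma)=\tfrac12\|f(\cdot+\sigma)-f\|_1=\int\big(f(t+\sigma)-f(t)\big)_+dt
\]
is even and subadditive. For $\sigma\geq0$ we have $f(t+\sigma)-f(t)\leq b_\sigma(t)-a_\sigma(t)$. By \eqref{sinh}, $n\leq2\delta$ on $S_0$. In particular $Q(t+T)-Q(t)\leq n(T)\leq2\delta$ for every $t$.

Let $S'$ be the set of $\sigma\in(0,T)$ that are congruent modulo $T$ to a sum of four elements of $S_0$. The Raikov--Kneser inequality gives $|S'|\geq4\ell_0$. Each $\sigma\in S'$ has the form $\sigma_1+\dots+\sigma_4-jT$ with $\sigma_i\in S_0$ and $0\leq j\leq3$. Since $T\in S_0$, it satisfies $n(\sigma)\leq14\delta$. The average $\bar f(t)=|S'|^{-1}\int_{S'}f(t+\sigma)\,d\sigma$ therefore obeys
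\[
\int(f-\bar f)_+dt\leq14\delta,\qquad\bar f(t)\leq\frac{Q(t+T)-Q(t)}{4\ell_0}\leq\frac\delta{2\ell_0}=:y_1 .
\]
Hence $m(y_1)\geq1-14\delta>\delta$. So $y_1>y_0$, and concavity gives $m(y_1)\leq\delta y_1/y_0$. Consequently
\[
|P|\leq4y_0\ell_0\leq\frac{2\delta^2}{1-14\delta}.
\]
This implies \eqref{pettyineq}, because $T\leq2\delta$ and $2<(1-c)\pi^2/4$.
\end{proof}

We need the estimate for the measure $\nu$, with the gain moved into the function. By \eqref{sinh} we may define
\[
J_0=\sqrt{J^2-c\chi^2}\ \geq\ \sqrt{1-c}\,\chi .
\]

\begin{lemma}\label{levels}
For $0<r<1/16$,
\[
\nu\{J_0\leq r\}\leq\frac{\pi^2}4\Big(\frac r{1-16r}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\chi_0$ be the supremum of $\chi$ on $P_0=\{J_0\leq r\}$. Then $\chi_0^2\leq r^2/(1-c)<1/255$. Put $C_0=(1-\chi_0^2)^{-1/2}$. On $P_0$ we have $\cosh(\tau/2)\leq C_0$, and therefore
\[
\Delta\leq\delta:=C_0\sqrt{r^2+c\chi_0^2}\leq1.01\,r<\frac1{15}.
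\]
Apply Proposition \ref{petty} with this $\delta$. Since $P_0\subset P$, we have $T/2\geq\chi_0$, so
\[
\delta^2-cT^2/4\leq C_0^2(r^2+c\chi_0^4)\leq C_0^2r^2(1+\chi_0^2)\leq C_0^4r^2 .
\]
It follows that
\[
\nu(P_0)\leq C_0|P|\leq\frac{\pi^2}4\cdot\frac{r^2}{C_0^{-5}(1-14\delta)}.
\]
Finally $C_0^{-5}\geq1-\frac52\chi_0^2\geq1-r$ and $1-14\delta\geq1-15r$. The denominator is thus at least $1-16r\geq(1-16r)^2$.
\end{proof}

\subsection{Variance estimates}

We can now prove the main inequality.

\begin{theorem}\label{main}
Let $\psi\in H^2(\Cp)$ be admissible and let $\Omega\subset\Cp$ be a Borel set of finite hyperbolic area. With $N=\E\X_\psi(\Omega)$,
\[
\V[\X_\psi(\Omega)]\ \geq\ \sqrt{\frac N\pi+\frac{\gamma_\psi^2N^2}{400}}-7 .
\]
\end{theorem}

\begin{proof}
We may assume $N>0$. Write $G(y,\tau)=J_0(y/N,\tau)$, and define
\[
\Lambda=\frac{\pi^2N}4\Big(\frac G{1-16G}\Big)^2\quad\text{if }G<\frac1{16},\qquad\Lambda=\infty\quad\text{otherwise}.
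\]
Lemma \ref{levels} says that $\nu\{\Lambda\leq l\}\leq l$ for all $l>0$. Hence $\int e^{-p\Lambda}d\nu\leq1/p$ for all $p>0$. Proposition \ref{lieb} in the Appendix gives $\int(u^\sharp)^pd\nu\leq1/p$ for all $p>1$. For $\lambda>0$ apply H\"older's inequality with $p=1+\lambda$. Since $\lambda p'=p$,
\begin{equation}\label{laplace}
\int e^{-\lambda\Lambda}u^\sharp d\nu\leq p^{-1/p}p^{-1/p'}=\frac1{1+\lambda}=\int_0^\infty e^{-\lambda l}e^{-l}dl .
\end{equation}

Put
\[
\omega(l)=\frac2\pi\sqrt{\frac lN},\qquad\Phi(l)=\frac{\omega(l)}{1+16\,\omega(l)},\qquad\Phi(\infty)=\frac1{16}.
\]
Then $G\geq\Phi(\Lambda)$. The function $1-16\Phi=(1+16\omega)^{-1}$ is a positive mixture of the exponentials $e^{-\lambda l}$ with $\lambda>0$. Indeed, for $x>0$,
\[
\frac1{1+x\sqrt l}=\int_0^\infty e^{-v}e^{-vx\sqrt l}dv,\qquad
e^{-x\sqrt l}=\int_0^\infty\frac{x\,e^{-x^2/(4\lambda)}}{2\sqrt\pi\,\lambda^{3/2}}\,e^{-\lambda l}d\lambda .
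\]
Since $u^\sharp d\nu$ is a probability measure, \eqref{laplace} yields
\begin{align}
N\int G\,u^\sharp d\nu&\geq N\int_0^\infty\Phi(l)e^{-l}dl\geq N\int_0^\infty(\omega-16\omega^2)e^{-l}dl\notag\\
&=\sqrt{\frac N\pi}-\frac{64}{\pi^2}\geq\sqrt{\frac N\pi}-7 .\label{flat}
\end{align}

By Lemma \ref{steiner}, the convexity of the Euclidean norm and \eqref{gini2},
\[
\V[\X_\psi(\Omega)]\geq N\int\sqrt{G^2+c\chi^2}\;u^\sharp d\nu\geq\sqrt{\Big(N\int G\,u^\sharp d\nu\Big)^2+c\gamma_\psi^2N^2}.
\]
The function $x\mapsto(x^2+c\gamma_\psi^2N^2)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$, so the theorem follows from \eqref{flat}.
\end{proof}

\section{The Bergman processes}

\subsection{Cauchy wavelets and discs}

For $\alpha>0$ let $\psi^\alpha$ be the Cauchy wavelet, defined by
\[
\widehat{\psi^\alpha}(\xi)=\Big(\frac{2^{\alpha+1}}{\Gamma(\alpha+1)}\Big)^{1/2}\xi^{\alpha/2}e^{-\xi},\qquad\xi>0 .
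\]
Its admissibility constant is $4\pi/\alpha$. Its affine ensemble is the weighted Bergman process, which is the lowest Maass--Landau level in \cite{ABJ}. For $\alpha=1$ it is the process of Peres and Vir\'ag \cite{PV}. For $0<R<1$ let $D(i,R)=\{z:|z-i|<R|z+i|\}$.

\begin{theorem}\label{upper}
For all $N>0$ and $\gamma\in(0,1)$ there are $\alpha>0$ and $R\in(0,1)$ such that $\gamma_{\psi^\alpha}=\gamma$, $\E\X_{\psi^\alpha}(D(i,R))=N$ and
\[
\V[\X_{\psi^\alpha}(D(i,R))]\leq\sqrt{\frac N\pi+\gamma^2N^2}.
\]
\end{theorem}

\begin{proof}
For $\psi^\alpha$ the variables $Y,Y'$ in \eqref{gini} have a gamma law with shape $\alpha$. Hence $(Y-Y')/(Y+Y')$ is independent of $Y+Y'$ and has density proportional to $(1-v^2)^{\alpha-1}$ on $(-1,1)$. This gives
\[
\gamma_{\psi^\alpha}=\frac{\int_0^1v(1-v^2)^{\alpha-1}dv}{\int_0^1(1-v^2)^{\alpha-1}dv}=\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)}.
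\]
Since $\Gamma(\alpha+\frac12)^2\leq\Gamma(\alpha)\Gamma(\alpha+1)$, we have $\alpha\gamma_{\psi^\alpha}^2\leq1/\pi$. The function $\alpha\mapsto\gamma_{\psi^\alpha}$ is continuous, tends to $1$ at $0$ and tends to $0$ at infinity. Choose $\alpha$ with $\gamma_{\psi^\alpha}=\gamma$, and then $R$ with $\alpha R^2/(1-R^2)=N$.

Put $\beta=R/(1-R^2)$, so that $\alpha^2\beta^2=N^2+\alpha N$. By Proposition \ref{bergman} in the Appendix, the mean is $N$ and the variance is at most
\[
\frac{4\alpha\beta^2}\pi\int_0^\infty\frac{dv}{(1+4\beta^2v^2)^{\alpha+1}}=\alpha\beta\gamma=\sqrt{\alpha\gamma^2N+\gamma^2N^2}.
\]
It remains to use $\alpha\gamma^2\leq1/\pi$.
\end{proof}

\subsection{The least variance}

Let $V(N,\gamma)$ be the infimum of $\V[\X_\psi(\Omega)]$ over all admissible $\psi$ with $\gamma_\psi=\gamma$ and all Borel sets with $\E\X_\psi(\Omega)=N$. Let $V(N)=\inf_\gamma V(N,\gamma)$.

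\begin{corollary}\label{least}
For every $N>0$,
\[
\sqrt{N/\pi}-7\ \leq\ V(N)\ \leq\ \sqrt{N/\pi}.
\]
Moreover, if $N\to\infty$ and $\gamma=\gamma(N)\in(0,1)$, then:
\begin{enumerate}
\item $V(N,\gamma)=\sqrt{N/\pi}+O(1)$ if and only if $\gamma=O(N^{-3/4})$;
\item $V(N,\gamma)\sim\sqrt{N/\pi}$ if and only if $\gamma\sqrt N\to0$;
\item $V(N,\gamma)\sim\gamma N$ if $\gamma\sqrt N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems \ref{main} and \ref{upper} give
\[
\sqrt{N/\pi+c\gamma^2N^2}-7\leq V(N,\gamma)\leq\sqrt{N/\pi+\gamma^2N^2}.
\]
Taking the infimum over $\gamma$ gives the bounds for $V(N)$. For any fixed $c'>0$, the quantity $(N/\pi+c'\gamma^2N^2)^{1/2}-\sqrt{N/\pi}$ is bounded exactly when $\gamma^2N^2=O(\sqrt N)$. It is $o(\sqrt N)$ exactly when $\gamma^2N\to0$. This proves (1) and (2). For (3), combine the upper bound with the inequality $V(N,\gamma)\geq\gamma N$ from Proposition \ref{linear}.
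\end{proof}

\begin{remark}\label{intensity}
The intensity can be prescribed as well. For $\lambda>0$, replace $\psi$ by $\pi(i\lambda)\psi$ and $\Omega$ by $\{x+is/\lambda:x+is\in\Omega\}$. This multiplies $C_\psi$ and $|\Omega|_h$ by $\lambda$, and it leaves $\gamma_\psi$ and both quantities in \eqref{var} unchanged. Thus Corollary \ref{least} also holds within the class $C_\psi=1$, where $N=|\Omega|_h$.
\end{remark}

\begin{remark}
The wavelet localization operator $C_\psi^{-1}W_\psi^*1_\Omega W_\psi$ has trace $N$ and squared Hilbert--Schmidt norm $N-\V[\X_\psi(\Omega)]$. So Corollary \ref{least} answers, up to an additive constant, the version of the problem in \cite{NR} in which the wavelet varies too. At trace $N$, the supremum of the squared norm lies between $N-\sqrt{N/\pi}$ and $N-\sqrt{N/\pi}+7$.
\end{remark}

\section{Appendix}

\subsection{$L^p$ norms of the kernel}

The following argument is Lieb's \cite{Lieb}, with the convolution taken over the dilations. Jensen's inequality absorbs the weight coming from the modular function.

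\begin{proposition}\label{lieb}
For every admissible $\psi$ and every $p>1$, the function \eqref{u} satisfies $\int u^pd\nu\leq1/p$.
\end{proposition}

\begin{proof}
Put $n=2p-1$, $r=2p/n$ and $k=2/r=n/p$. Then $r'=2p$, $1<k<2$ and $2/k=r=1+1/n$. By the symmetry of $u$ we may replace $\cosh(\tau/2)$ by $e^{-\tau/2}$ in $\int u^pd\nu$. The Hausdorff--Young inequality in $y$ gives
\[
\int u^pd\nu\leq A_r^{2p}\int_\R\Big(e^{-(r-1)\tau/2}\int_0^\infty|\phi(e^{\tau/2}\xi)\,\phi(e^{-\tau/2}\xi)|^rd\xi\Big)^nd\tau .
\]
With $\xi=e^{v+\tau/2}$, the expression in parentheses equals $\int F_1(v+\tau)F_2(v)\,dv$, where
\[
F_1(v)=|\phi(e^v)|^re^{(1-r/2)v},\qquad F_2(v)=|\phi(e^v)|^re^{rv/2}.
\]
By \eqref{phi}, $\|F_2\|_k=1$. Since $0<k-1<1$, \eqref{phi} and Jensen's inequality give
\[
\|F_1\|_k^k=\int_0^\infty\xi^{k-1}|\phi(\xi)|^2\frac{d\xi}\xi\leq1 .
\]
Young's inequality now yields $\int u^pd\nu\leq A_r^{2p}A_k^{2n}A_{n'}^n$. The three factors are
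\[
A_r^{2p}=\frac{(2p)^{p-1}}{n^{p-1/2}},\qquad
A_k^{2n}=\frac{n\,(p-1)^{p-1}}{p^p},\qquad
A_{n'}^n=\frac{n^{p-3/2}}{(2p-2)^{p-1}},
\]
and their product is $1/p$.
\end{proof}

\subsection{The variance of the Bergman process in a disc}

This computation rests on the standard diagonalization of rotation invariant DPPs \cite[Chapter 4]{HKPV}. See \cite{PV,DL} for related formulas.

\begin{proposition}\label{bergman}
Let $\alpha>0$, $0<R<1$ and $\beta=R/(1-R^2)$. Then $\X_{\psi^\alpha}(D(i,R))$ has mean $\alpha R^2/(1-R^2)$ and variance
\[
\frac{4\alpha\beta^2}\pi\int_0^1\frac{\sqrt{1-v^2}}{(1+4\beta^2v^2)^{\alpha+1}}\,dv .
\]
\end{proposition}

\begin{proof}
A gamma integral gives
\[
|\langle\pi(w)\psi^\alpha,\pi(z)\psi^\alpha\rangle|^2=\Big(\frac{4\,\mathrm{Im}\,z\,\mathrm{Im}\,w}{|z-\overline w|^2}\Big)^{\alpha+1}.
\]
The Cayley transform $\zeta=(z-i)/(z+i)$ maps $D(i,R)$ to $\{|\zeta|<R\}$. It turns the quantities \eqref{var} into those of the kernel $(1-\zeta\overline{\zeta'})^{-\alpha-1}$ with respect to $\frac\alpha\pi(1-|\zeta|^2)^{\alpha-1}$ times Lebesgue measure. The monomials diagonalize the restriction of this kernel to the disc, with eigenvalues
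\[
\lambda_j=\frac{(\alpha)_{j+1}}{j!}\int_0^{R^2}x^j(1-x)^{\alpha-1}dx=\mathbb P(M>j),\qquad j\geq0 .
\]
Here $M$ has the negative binomial law $\mathbb P(M=j)=\frac{(\alpha)_j}{j!}R^{2j}(1-R^2)^\alpha$, and the second equality is checked by differentiating in $R^2$. The mean is therefore $\sum\lambda_j=\E M=\alpha R^2/(1-R^2)$. With $M'$ an independent copy of $M$, the variance is
\[
\sum_j\lambda_j(1-\lambda_j)=\sum_j\mathbb P(M'\leq j<M)=\frac12\E|M-M'| .
\]
For every integer $j$,
\[
|j|=\frac1{2\pi}\int_0^\pi\frac{1-\cos j\theta}{\sin^2(\theta/2)}\,d\theta .
\]
Also $|\E e^{i\theta M}|^2=(1+4\beta^2\sin^2(\theta/2))^{-\alpha}$. So the variance equals
\[
\frac1{4\pi}\int_0^\pi\frac{1-(1+4\beta^2\sin^2(\theta/2))^{-\alpha}}{\sin^2(\theta/2)}\,d\theta .
\]
Integrate by parts, using the primitive $-2\cot(\theta/2)$ of $\sin^{-2}(\theta/2)$. The boundary terms vanish, and the substitution $v=\sin(\theta/2)$ gives the stated formula.
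\end{proof}

\end{document}
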